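# Relax-and-Sample: The Exact Approximation Threshold of Learning-Augmented $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric $k$-median clustering with predicted labels of error rate $\alpha\in[0,1)$, and ask for the best approximation ratio that such labels allow. We prove that any fixed ratio below $1+2\alpha e^{-\alpha}$ is NP-hard, and we match this bound with two algorithms. The first is deterministic, runs in polynomial time, and attains exactly this ratio for every $\alpha\le 1/100$. The second attains it up to an additive $\epsilon$ for every $\alpha<1$, in time $(k/\epsilon)^{O(k)}$ times a polynomial. Under Gap-ETH, no fixed-parameter algorithm does better. The threshold rises smoothly from $1$ to the classical constant $1+2/e$, with no transition at $\alpha=1/2$. Attaining it in polynomial time for $\alpha>1/100$ remains open.

## 1 Introduction

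The *$k$-median* problem asks for $k$ centers that minimize the total distance from the input points to their nearest centers. In general metrics its approximability is now known. The factor $1+2/e$ cannot be improved unless $\mathrm P=\mathrm{NP}$ (Feige 1998; Jain, Mahdian, and Saberi 2002), and a recent preprint attains it up to any $\epsilon>0$ (OpenAI 2026). Further progress therefore requires additional information about the instance.

| Method | Space | Approximation ratio | Error range | Time |
|---|---|---|---|---|
| Nguyen et al. (2023) | $\mathbb R^d$ | $1+\frac{7\alpha+10\alpha^2-10\alpha^3}{(1-\alpha)(1-2\alpha)}$ | $[0,1/2)$ | near-linear |
| Cheng et al. (2026) | $\mathbb R^d$ | $1+\frac{(6+\epsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$ | $[0,1/2)$ | near-linear for fixed $\alpha,\epsilon$ |
| Fan and Shin (2025) | metric | $1+\frac{4\alpha}{1-2\alpha}$ | $[0,1/2)$ | polynomial |
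| Theorem 2.1 | metric | $1+2\alpha e^{-\alpha}$ | $[0,1/100]$ | polynomial |
| Theorem 3.1 | metric | $1+2\alpha e^{-\alpha}+\epsilon$ | $[0,1)$ | $(k/\epsilon)^{O(k)}\cdot$ polynomial |
| Theorem 4.1 (hardness) | metric | $1+2\alpha e^{-\alpha}-\epsilon$ | $(0,1)$ | excluded in both regimes |

*Table 1: Guarantees for learning-augmented $k$-median.*

**Learning-augmented algorithms.** Ergun et al. (2022) introduced a model in which a predictor labels the points with precision and recall at least $1-\alpha$ on every cluster. Nguyen, Chaturvedi, and Nguyen (2023) obtained a ratio of $1+O(\alpha)$ for Euclidean $k$-median. Huang et al. (2025) lowered the constant, at the price of a running time exponential in the dimension. Cheng, Song, Mo, and Ding (2026) removed that dependence and asked whether the ratio can be reduced further. Fan and Shin (2025) treated general metrics.

These algorithms estimate each center from its own predicted cluster, and none has a guarantee for $\alpha\ge1/2$. The lower bounds of Ergun et al. and of Fan and Shin concern the number of labels that must be read. This leaves the basic question about the model: *exactly how well can $k$-median be approximated from labels of error rate $\alpha$?*

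**Our key ideas and main contributions.** We choose all centers jointly. A linear program assigns to each label a distribution over possible clusters, so that every point is covered once in expectation. We then sample one cluster per label. If a point is left out by its own label with probability $y$, it is left out by all labels with probability at most $ye^{-y}$. This function is concave, and $y$ averages at most $\alpha$. If all assignment distances equal $r$ and $\alpha<1/2$, an uncovered point needs a detour of length at most $2r$. This explains the value $1+2\alpha e^{-\alpha}$.

The difficulty is that distances are unequal, and long detours may be correlated with being uncovered. Since the target is exact, no loss from this correlation is affordable. We show that unequal distances also create savings. When distances vary inside a cluster, a detour can pass through a favorable shared point. When the average distance varies between the possible clusters of a label, a detour can pass through a cheap cluster. For $\alpha\le1/100$ these savings pay for all the losses (Theorem 2.1).

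For larger $\alpha$ we remove the correlation by guessing a ball around each center (Theorem 3.1). A reduction from Label Cover shows that both results are optimal (Theorem 4.1).

### 1.1 Preliminaries

**Notations.** The input is a set $X$ of $n$ points and a finite set $F$ of candidate centers, in a common metric $d$ with rational distances. We write $\mathtt{Cost}(S,C)=\sum_{p\in S}d(p,C)$, also when $C$ is a single center. We use $z_+=\max(z,0)$, $z_-=\max(-z,0)$ and $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbf 1_{\mathcal E}]$. Expectations conditioned on a null event are set to zero. Throughout,
$$g(y)=ye^{-y},\qquad \lambda=2g(\alpha),\qquad \ell(y)=e^{-\alpha}\big(\alpha^2+(1-\alpha)y\big).$$
The increasing line $\ell$ is tangent to $g$ at $\alpha$. By concavity, $g\le\ell$ on $[0,1]$.

**Definition 1.1 (learning-augmented $k$-median clustering).** Let $X_1^*,\dots,X_k^*$ be an unknown partition of $X$ with centers $c_i^*\in F$, and let $\mathtt{Cost}^*=\sum_i\mathtt{Cost}(X_i^*,c_i^*)$. We are given a partition of $X$ into nonempty sets $\tilde X_1,\dots,\tilde X_k$ such that
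$$|\tilde X_i\cap X_i^*|\ge(1-\alpha)\max(|\tilde X_i|,|X_i^*|)\qquad\text{for all }i.$$
A $\gamma$-approximation is a set $C\subseteq F$ with $|C|\le k$ and $\mathtt{Cost}(X,C)\le\gamma\,\mathtt{Cost}^*$.

The reference clustering is usually assumed to be optimal. Our algorithms do not need this assumption, and our lower bound holds under it. We use two known results.

**Proposition 1.1.** *If $U,U'$ are independent, identically distributed and integrable, then $\mathbb E|U+U'|\ge\mathbb E|U|$.*

*Proof.* Let $s_r(z)=\operatorname{sgn}(z)\mathbf 1_{|z|>r}$. Then $|U+U'|-|U-U'|=2\int_0^\infty s_r(U)s_r(U')\,dr$, which has nonnegative expectation. Now use $2|U|\le|U+U'|+|U-U'|$. ∎

A *Label Cover* instance consists of a regular $t$-uniform hypergraph on $k$ vertices, possibly with repeated hyperedges, an alphabet $\Sigma_u$ for each vertex, and maps $\pi_{e,u}:\Sigma_u\to\Sigma$ for $u\in e$. An assignment $(a_u)$ gives each hyperedge $e$ the $t$ projections $\pi_{e,u}(a_u)$.

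**Proposition 1.2 (Feige 1998; Manurangsi 2020).** *For every $t\ge2$ and $\eta>0$, it is NP-hard to distinguish the following cases. Under Gap-ETH, they cannot be distinguished in time $f(k)$ times a polynomial, for any function $f$.*

- *Yes: some assignment makes the $t$ projections equal on every hyperedge.*
- *No: under every assignment, at most an $\eta$ fraction of the hyperedges have two equal projections.*

We take Gap-ETH in its form against randomized algorithms.

**Knowledge of the error rate.** The true error rate is a fraction with denominator at most $n$. An algorithm can try all $O(n^2)$ values and keep the cheapest solution, so we assume that $\alpha$ is known.

### 1.2 Other related work

**$k$-median algorithms.** Cohen-Addad et al. (2019) showed that $1+2/e$ is the fixed-parameter threshold without labels. Section 3 borrows their idea of guessing a ball for each center. Detours for uncovered points go back to Chudak and Shmoys (2003). That unequal distances can improve a rounding guarantee was exploited by Byrka and Aardal (2010) and by Byrka et al. (2026). Independent rounding of a configuration LP is standard for allocation problems (Feige and Vondrák 2006). Our lower bound is a biased version of Feige's partition system.

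**Other noise models.** Gamlath et al. (2022) study random label noise, as well as adversarial noise measured over the whole point set rather than per cluster.

## 2 Our Algorithm and Theoretical Analysis

Section 2.1 presents the polynomial-time algorithm and its guarantee. Section 2.2 proves the guarantee.

### 2.1 Our Proposed Algorithm and Main Theorem

A *configuration* for label $i$ is a pair $\sigma=(c,S)$ with $c\in F$, $S\subseteq X$ and
$$|S\cap\tilde X_i|\ge(1-\alpha)\max(|S|,|\tilde X_i|).$$
Our linear program chooses, for each label $i$, the distribution of a random configuration $(c_i,S_i)$:
$$\text{minimize }\sum_i\mathbb E\,\mathtt{Cost}(S_i,c_i)\quad\text{subject to}\quad\sum_i\Pr[p\in S_i]=1\ \text{ for all }p\in X.\tag{1}$$
The reference clustering is feasible, so the optimum $\mathtt{LP}$ is at most $\mathtt{Cost}^*$.

**Algorithm 1: Relax-and-Sample**

1. **Relaxation.** Compute an optimal solution of (1).
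2. **Sampling.** Draw $(c_i,S_i)$ independently for each label.
3. **Output.** Return $C=\{c_1,\dots,c_k\}$.

**Theorem 2.1.** *If $\alpha\le1/100$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathtt{Cost}(X,C)\le(1+2\alpha e^{-\alpha})\,\mathtt{LP}.$$
*A solution with this guarantee can be found in deterministic polynomial time.*

### 2.2 Proof of Theorem 2.1

The proof has three steps. First, Lemmas 2.2 and 2.3 bound the cost of one point by its LP cost plus detour charges to the labels. Second, Lemma 2.4 bounds the distance between two possible centers of a label, and Lemmas 2.5 and 2.6 use it to estimate that label's charges. Finally, we show that every label can pay its charges.

Label $i$ *covers* $p$ if $p\in S_i$. The *own* label of $p$ is the index $o$ with $p\in\tilde X_o$, and the other labels are *foreign* to $p$. Let $\sigma=(c,S)$ and $\sigma'=(c',S')$ be independent copies of the configuration of label $i$. Define
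$$x_{pi}=\Pr[p\in S],\qquad \bar d_{pi}=\mathbb E[d(p,c)\mid p\in S],\qquad \beta_{pi}=\mathbb E[d(c,c')\mid p\in S,\ p\notin S'].$$
Put $y_p=1-x_{po}$ and $V_p=\sum_ix_{pi}\bar d_{pi}$, so that $\sum_pV_p=\mathtt{LP}$. If $0<x_{pi}<1$, the triangle inequality gives
$$\mathbb E[d(p,c_i)\mid p\notin S_i]\le\bar d_{pi}+\beta_{pi}.\tag{2}$$
The next two lemmas hold for every feasible solution of (1) and every $\alpha$. In them we omit the index $p$.

**Lemma 2.2.** $\ \mathbb E\,d(p,C)\le V+\frac12\sum_ix_i(1-x_i)\beta_i$.

*Proof.* Order the labels uniformly at random, and serve $p$ by the first label that covers it. Let $s_i$ be the probability that this is label $i$. A union bound gives
$$x_i\big(1-\tfrac12(1-x_i)\big)\le s_i\le x_i.$$
No label covers $p$ with probability $\sum_i(x_i-s_i)$. In that event, send $p$ to $c_i$ with probability proportional to $x_i-s_i$. By independence and (2), the expected cost is at most $\sum_is_i\bar d_i+\sum_i(x_i-s_i)(\bar d_i+\beta_i)$. ∎

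The second lemma gives us more freedom. The parameter $w$ divides the detours between own and foreign labels. The parameter $t$ shifts weight from own distances to foreign distances. The function $\nu$ selects the configurations through which the own detour is measured.

**Lemma 2.3.** *Let $w,t\ge0$, $K\ge1$ and $h=y(e^{-y}-w)_+$. Let $\nu$ be a function of the configuration of the own label $o$, with $0\le\nu\le K$ and, if $y<1$, with $\mathbb E[\nu\mid p\in S]=1$. Suppose that*
$$Kh+ty\le(1-y)(1-e^{-y}).\tag{3}$$
*Then*
$$\mathbb E\,d(p,C)\le(1+t)V-t\bar d_o+h\beta^\nu+w\sum_{i\ne o}x_i\beta_i,$$
*where $\beta^\nu=\mathbb E[\nu(\sigma)d(c,c')\mid p\in S,\ p\notin S']$ is computed for label $o$.*

*Proof.* The case $y=0$ is immediate, so assume $y>0$. Let
$$u=\prod_{i\ne o}(1-x_i)\le e^{-y},\qquad h'=\min(h,yu),\qquad \bar d=\frac1y\sum_{i\ne o}x_i\bar d_i.$$
Note that $yu-h'\le wy$.

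If some foreign label covers $p$, call the one with the smallest $\bar d_i$ the *winner*, breaking ties in a fixed order. Label $i$ wins with probability $x_i$ times a factor that is nonincreasing along this order. Hence, given that a winner exists, its expected distance to $p$ is at most $\bar d$.

We serve $p$ as follows.

- If only $o$ covers $p$, use $c_o$. If only foreign labels cover $p$, use the winner.
- If both do, use the winner with probability $\frac{h'\nu(\sigma)+ty}{(1-y)(1-u)}$, where $\sigma$ is the configuration of $o$. Otherwise use $c_o$. This probability is at most $1$ by (3).
- With probability $yu$, no label covers $p$. In that event use $c_o$ with probability $h'/(yu)$. Otherwise use a foreign center $c_i$, chosen with probability $x_i/y$.

Let $D=\mathbb E[\nu(\sigma)d(p,c)\mid p\in S]$ for label $o$. Uses of $c_o$ when $o$ covers $p$ contribute $(1-y-ty)\bar d_o-h'D$. The other uses of $c_o$ contribute at most $h'(D+\beta^\nu)$, by the triangle inequality. The winner contributes at most $(h'+ty+y(1-u))\bar d$. By (2), the remaining case contributes at most $(yu-h')\bar d+w\sum_{i\ne o}x_i\beta_i$.

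In the sum, $D$ cancels and the coefficient of $\bar d$ is $(1+t)y$. Since $V=(1-y)\bar d_o+y\bar d$, the lemma follows. ∎

**Reduction to one label.** From now on $\alpha\le1/100$, so $\lambda\le0.02$. Call $p$ *firm* if $y_p\le1/5$, and *loose* otherwise. Set
$$\omega_p=\begin{cases}1/(1-y_p)&p\text{ firm},\\ 1&p\text{ loose}.\end{cases}$$
To a firm point we apply Lemma 2.3 with $w=1/2$, $t=\lambda$, $K=9/5$ and a function $\nu_p$ chosen in Lemma 2.6. Then $h_p=g(y_p)-y_p/2$. Condition (3) holds because, for $0<y\le1/5$,
$$\tfrac95\big(e^{-y}-\tfrac12\big)+\lambda\le0.92-1.8y+0.9y^2\le1-1.5y\le\frac{(1-y)(1-e^{-y})}{y}.$$
To a loose point we apply Lemma 2.2, together with $V_p\le(1+\lambda)V_p-\lambda x_{po}\bar d_{po}$. Summing over the points and grouping by label gives
$$\mathbb E\,\mathtt{Cost}(X,C)\le(1+\lambda)\mathtt{LP}+\sum_i\big(\mathtt{Own}_i+\mathtt{For}_i-\lambda\,\mathtt{Bud}_i\big),\tag{4}$$
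where
$$\begin{aligned}
\mathtt{Own}_i&=\sum_{p\in\tilde X_i\text{ firm}}h_p\beta_p^{\nu_p}+\sum_{p\in\tilde X_i\text{ loose}}\tfrac12y_p(1-y_p)\beta_{pi},\\
\mathtt{For}_i&=\sum_{p\notin\tilde X_i\text{ firm}}\tfrac12x_{pi}\beta_{pi}+\sum_{p\notin\tilde X_i\text{ loose}}\tfrac12x_{pi}(1-x_{pi})\beta_{pi},\\
\mathtt{Bud}_i&=\sum_{p\in\tilde X_i}\omega_p\,\mathbb E[d(p,c_i);p\in S_i].
\end{aligned}$$
We will show that every summand in (4) is at most zero.

Fix a label, drop its index, and write $P=\tilde X_i$. *Until the summand is bounded, all cardinalities and all sums over points, including costs, are divided by $|\tilde X_i|$.* For a configuration $\sigma=(c,S)$, let $T=S\cap P$. With $\kappa=\alpha/(1-\alpha)\le1.011\alpha$, we have
$$|P|=1,\qquad|P\setminus T|\le\alpha,\qquad|S\setminus P|\le\kappa|T|,\qquad\sum_{p\in P}y_p\le\alpha.$$
Write $\omega(I)=\sum_{p\in I}\omega_p$. Since $1\le\omega_p\le\frac54$ and $\omega_p\le1+\frac54y_p$, we have $\omega(P)\le1.0125$.

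Define the mean distance of a configuration, and its average, by
$$m(\sigma)=\frac1{\omega(T)}\sum_{q\in T}\omega_q\,d(q,c),\qquad\rho=\mathbb E\,m.$$
The variation *between* configurations is measured by
$$a=(m-\rho)_+,\qquad b=(m-\rho)_-,\qquad J=\mathbb E\,a=\mathbb E\,b.$$
If $m_{\min}$ is the minimum of $m$ on the support, then $b,J\le\rho-m_{\min}\le\rho$.

The variation *inside* a configuration is measured by $u_\sigma(q)=d(q,c)-m(\sigma)$, which satisfies $\sum_{q\in T}\omega_qu_\sigma(q)=0$. Put
$$N(\sigma)=\sum_{q\in T}\omega_q\,u_\sigma(q)_-,\qquad n_q=\omega_q\,\mathbb E[u_\sigma(q)_-;q\in T],$$
$$N_0=\sum_{q\in P}n_q=\mathbb E\,N,\qquad N_1=\sum_{q\in P}y_qn_q.$$
Since $u_\sigma(q)_-\le m(\sigma)$, we have $n_q\le\omega_q\rho$.

**Lemma 2.4.**

*(i) The largest distance $\Gamma$ between two centers in the support is at most $2.2\,m_{\min}$.*

*(ii) There are nonnegative functions $A(\sigma,\sigma')$ and $B(\sigma,\sigma')$ such that*
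$$d(c,c')\le m(\sigma)+m(\sigma')+1.03A-0.98B,\tag{5}$$
$$\mathbb E\,A=2N_1,\qquad\mathbb E\,B\ge N_0-1.5N_1,\qquad B\le N(\sigma)+N(\sigma').$$

*Proof.* (i) Let $\sigma,\sigma',\sigma_0$ lie in the support, with $d(c,c')=\Gamma$ and $m(\sigma_0)=m_{\min}$. Replacing $(c,S)$ by $(c_0,S)$ keeps (1) feasible. Optimality therefore gives $\mathtt{Cost}(S,c)\le\mathtt{Cost}(S,c_0)$. As $|S\setminus T_0|\le\alpha+\kappa$, it follows that
$$\mathtt{Cost}(S\cap T_0,c)\le\mathtt{Cost}(T_0,c_0)+(\alpha+\kappa)\Gamma.$$
The same holds for $\sigma'$. Summing $\Gamma\le d(q,c)+d(q,c')$ over $q\in T\cap T'\cap T_0$ yields
$$(1-3\alpha)\Gamma\le2\,\mathtt{Cost}(T_0,c_0)+2(\alpha+\kappa)\Gamma.$$
Hence $0.929\,\Gamma\le2\omega(T_0)m_{\min}\le2.025\,m_{\min}$.

(ii) Let $I=T\cap T'$ and $v=u_\sigma+u_{\sigma'}$. The triangle inequality gives $d(c,c')\le m(\sigma)+m(\sigma')+\min_Iv$. Define
$$A=\sum_{q\in T\setminus T'}\omega_qu_\sigma(q)_-+\sum_{q\in T'\setminus T}\omega_qu_{\sigma'}(q)_-,\qquad B=\sum_{q\in I}\omega_qv(q)_-.$$
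We have $0.98\le\omega(I)\le1.0125$. Because $u_\sigma$ and $u_{\sigma'}$ have weighted sum zero, we also have $\sum_I\omega_qv(q)\le A$. If $B=0$, we use $\min_Iv\le A/\omega(I)\le1.03A$. If $B>0$, we use $\min_Iv\le-B/\omega(I)\le-0.98B$. This proves (5).

Independence gives $\mathbb E\,A=2N_1$. The upper bound on $B$ follows from $v_-\le(u_\sigma)_-+(u_{\sigma'})_-$.

For the lower bound, fix $q$ with $y_q<1$. Let $U,U'$ be independent copies of $u_\sigma(q)$ conditioned on $q\in T$. Proposition 1.1 gives
$$\mathbb E(U+U')_-\ge\tfrac12\mathbb E|U|-\mathbb E\,U=\tfrac32\mathbb E\,U_--\tfrac12\mathbb E\,U_+.$$
Multiply by $\omega_q(1-y_q)^2$ and sum over $q$. The left side sums to $\mathbb E\,B$, and the first term on the right sums to $\frac32(N_0-N_1)$. The subtracted term sums to at most $\frac12N_0$, since the positive and negative parts of $u_\sigma$ have equal weighted sums. ∎

The term $-0.98B$ is the first of our two savings. We collect it from the points to which the label is foreign.

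**Lemma 2.5.** $\ \mathtt{For}\le\kappa\rho\sum_{p\in P}(1-y_p)+\alpha\,(0.135J+2.05N_1-0.28N_0)$.

*Proof.* Let $\bar A(\sigma)$ and $\bar B(\sigma)$ be the averages of $A$ and $B$ over $\sigma'$. Define the price
$$\Pi(\sigma)=\rho+\tfrac12\big(a-0.75b+1.3\bar A-0.98\bar B+0.4N\big).$$
By (5), $\Pi(\sigma)\ge\frac12\mathbb E_{\sigma'}d(c,c')\ge0$.

Fix $p\notin P$, let $Y$ be the set of configurations that cover it, and let $x=\Pr[Y]$. We claim that its term in $\mathtt{For}$ is at most $\mathbb E[\Pi;Y]$. For a loose point the term is $\frac12\mathbb E[d(c,c');Y\times Y^c]$, so the claim follows from the lower bound on $\Pi$.

For a firm point we have $x\le y_p\le1/5$, and twice its term is $\mathbb E[d(c,c');Y\times Y^c]/(1-x)$. We insert (5) and treat its four parts in turn.

- The part $m(\sigma)$ contributes $\mathbb E[\rho+a-b;Y]$.
- The part $m(\sigma')$ contributes $x\rho+\frac x{1-x}\mathbb E[b-a;Y]\le\mathbb E[\rho+b/4;Y]$.
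- The part $1.03A$ contributes at most $1.3\,\mathbb E[\bar A;Y]$.
- The part $-0.98B$ contributes at most $-0.98\,\mathbb E[\bar B;Y]+\mathbb E[B;Y\times Y]$. Here $\mathbb E[B;Y\times Y]\le2x\,\mathbb E[N;Y]\le0.4\,\mathbb E[N;Y]$.

These bounds add up to $2\,\mathbb E[\Pi;Y]$, which proves the claim.

Summing over $p$ gives $\mathtt{For}\le\mathbb E[|S\setminus P|\,\Pi]\le\mathbb E[\kappa|T|\,\Pi]$. Since $\alpha\le\kappa|T|\le1.011\alpha$, Lemma 2.4 bounds this by
$$\kappa\rho\,\mathbb E|T|+\frac\alpha2\Big(1.011\,(J+2.6N_1+0.4N_0)-0.75J-0.98\,(N_0-1.5N_1)\Big).$$
The lemma follows, because $\mathbb E|T|=\sum_P(1-y_p)$. ∎

The second saving comes from the choice of $\nu_p$. For $p\in P$, put $a_p=\mathbb E[a\mid p\notin T]$ and $b_p=\mathbb E[b\mid p\notin T]$.

**Lemma 2.6.** *The functions $\nu_p$ can be chosen so that $\mathtt{Own}\le1.9\alpha N_1+\sum_{p\in P}O_p$, where, with $y=y_p$,*
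$$O_p=\begin{cases}(2g(y)-y)\rho+y\big(\tfrac12a_p-(\tfrac12-2y)b_p-0.3J\big)&p\text{ firm},\\ 0.88\,y\,m_{\min}&p\text{ loose}.\end{cases}$$

*Proof.* A loose point contributes at most $\frac12y\cdot\frac45\Gamma\le0.88\,y\,m_{\min}$.

Let $p$ be firm. Let $H$ be the event $m>\rho$, and let $s=\Pr[H\mid p\in T]$. Choose
$$\nu_p=1-\tfrac45(\mathbf 1_H-s).$$
It takes values in $[0,9/5]$ and has conditional mean $1$. Given $p\in T$, the means of $a$ and $b$ are $\frac{J-ya_p}{1-y}$ and $\frac{J-yb_p}{1-y}$. The conditional covariance of $\mathbf 1_H$ and $m$ is $1-s$ times the first mean plus $s$ times the second. It is therefore at least $\frac{J-ya_p-yb_p}{1-y}$. Consequently,
$$\mathbb E[\nu_pm\mid p\in T]\le\rho+\frac{y(b_p-a_p)-0.8(J-ya_p-yb_p)}{1-y}\le\rho+\frac{1.8\,yb_p-0.8J}{1-y}.$$

Write $h_p=y\varphi$ with $\varphi=e^{-y}-\frac12$. For $y\le1/5$,
$$\tfrac12-y\le\varphi\le\tfrac12,\qquad\tfrac38\le\frac\varphi{1-y}\le\tfrac12.$$
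Insert (5) into $h_p\beta_p^{\nu_p}$ and discard $-0.98B$. The two mean distances contribute at most
$$y\varphi\,(2\rho+a_p-b_p)+\frac{y\varphi}{1-y}\,(1.8\,yb_p-0.8J)\le O_p.$$
The part $1.03A$ contributes at most $1.03\cdot\frac95\cdot\frac12\,\mathbb E[A;p\in T\setminus T']$. Since $|T\setminus T'|\le\alpha$, these contributions sum to at most $0.927\alpha\,\mathbb E\,A\le1.9\alpha N_1$. ∎

**Proof of Theorem 2.1.** We first bound the budget from below. We have $\mathtt{Bud}=\mathbb E[\omega(T)(\rho+a-b)]$, and $\omega(T)$ ranges over an interval of length at most $1.25\alpha$. Thus
$$\lambda\,\mathtt{Bud}\ge\lambda\rho\Big(1-\sum_{p\in P\text{ loose}}y_p\Big)-0.025\alpha J.\tag{6}$$
The terms involving $N_0$ and $N_1$ in Lemmas 2.5 and 2.6 total at most
$$\alpha(4N_1-0.28N_0)=4\alpha\sum_{p\in P}(y_p-0.07)\,n_p\le0.04\rho\sum_{p\in P}\omega_p(y_p-0.07)_+.\tag{7}$$

Next we use the constraint $|P\setminus T|\le\alpha$, with a multiplier that depends on the configuration. Let
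$$\mu=2g'(\alpha)-1-\kappa\ge0.94,\qquad G=\mu\rho+\tfrac12a-0.36b-0.3J.$$
Since $b,J\le\rho$, we have $G\ge0$. Hence $\mathbb E[|P\setminus T|\,G]\le\alpha\,\mathbb E\,G$, which reads
$$0\le\alpha(\mu\rho-0.16J)-\sum_{p\in P}y_p\big(\mu\rho+\tfrac12a_p-0.36b_p-0.3J\big).\tag{8}$$

Combine Lemmas 2.5 and 2.6 with (6), (7) and (8). The multiples of $\alpha J$ cancel, since $0.135+0.025=0.16$. Using the identity
$$\kappa(1-y)-\lambda+\mu(\alpha-y)=y-2\ell(y),$$
we obtain $\mathtt{Own}+\mathtt{For}-\lambda\,\mathtt{Bud}\le\sum_{p\in P}\psi_p$. Here, with $y=y_p$,
$$\psi_p=O_p-y\big(\tfrac12a_p-0.36b_p-0.3J\big)+\rho\Big(y-2\ell(y)+\lambda y\,\mathbf 1_{p\text{ loose}}+0.04\,\omega_p(y-0.07)_+\Big).$$
It remains to check that $\psi_p\le0$.

*Firm points.* From $b_p\le\rho$ and $\omega_p\le5/4$ we get
$$\psi_p\le\rho\Big((2y+0.05)(y-0.07)_+-2\big(\ell(y)-g(y)\big)\Big).$$
This is nonpositive for $y\le0.07$. For $0.07<y\le0.2$, we apply Taylor's formula with $-g''(s)=(2-s)e^{-s}\ge2-3s$:
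$$2\big(\ell(y)-g(y)\big)\ge(2-2\alpha-y)(y-\alpha)^2\ge1.78(y-0.01)^2\ge1.78y^2-0.0356y.$$
On this interval the last expression exceeds $2y^2-0.09y-0.0035=(2y+0.05)(y-0.07)$.

*Loose points.* Since $b_p,J\le\rho-m_{\min}$,
$$0.88\,m_{\min}+0.36b_p+0.3J\le0.88\rho.$$
Moreover, $y-2\ell(y)+\lambda y\le y\big(1-2(1-2\alpha)e^{-\alpha}\big)\le-0.94y$. Therefore $\psi_p\le(0.88-0.94+0.04)\,y\rho\le0$.

By (4), the approximation guarantee follows.

We now turn to the running time. For each label $i$, each center $c$, and each admissible pair of integer sizes $(s,s')=(|S\cap\tilde X_i|,|S\setminus\tilde X_i|)$, introduce a probability $z$ and variables $0\le z_p\le z$ satisfying
$$\sum_{p\in\tilde X_i}z_p=sz,\qquad\sum_{p\notin\tilde X_i}z_p=s'z.$$
For $z>0$, the vector $(z_p/z)_p$ lies in a product of two hypersimplices. It is thus a convex combination of sets with these sizes. So (1) is equivalent to a linear program of polynomial size.

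Finally, $\mathbb E\,d(p,C)=\int_0^\infty\prod_i\Pr[d(p,c_i)>r]\,dr$ can be computed exactly. The method of conditional expectations then removes the randomness. ∎

**Remark 2.7 (larger error rates).** For $\alpha<1/2$, two configurations of one label satisfy $|T\setminus T'|\le\kappa|T|$ and $|S\setminus P|\le\kappa|T|$. Hence $|S\setminus S'|\le\frac{2\alpha}{1-2\alpha}|T\cap T'|$. Also, $|T\cap T'|\,d(c,c')\le\mathtt{Cost}(S,c)+\mathtt{Cost}(S',c')$. Summing Lemma 2.2 over the points shows that Algorithm 1 has ratio at most $1+\frac{2\alpha}{1-2\alpha}$ on this whole range.

## 3 Algorithm for All Error Rates

We now allow a running time exponential in $k$, and attain the same ratio for every $\alpha<1$.

### 3.1 Our Proposed Algorithm and Main Theorem

**Algorithm 2: Relax-and-Sample with guessed balls**

1. **Initial solution.** Compute a $4$-approximate solution $C_0$ without using the labels (Arya et al. 2001). If $Z=\mathtt{Cost}(X,C_0)$ is zero, return $C_0$.
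2. **Ball centers.** Draw $\lceil24k\epsilon^{-3}\ln(2k)\rceil$ points independently, choosing $p$ with probability $d(p,C_0)/Z$. Let $Q$ consist of these points and $C_0$.
3. **Radii.** Let $\mathcal R$ consist of the numbers $j\epsilon Z/(4k2^s)$, for integers $0\le j\le\lceil32k/\epsilon\rceil$ and $0\le s\le\lceil\log_2n\rceil$.
4. **Rounding.** Consider every choice of $(q_i,R_i)\in Q\times\mathcal R$ for $i=1,\dots,k$. Restrict label $i$ to centers within distance $R_i$ of $q_i$, and add $\lambda\sum_iR_i\,\mathbb E|S_i|$ to the objective of (1). If this program is feasible, solve it and round it by conditional expectations.
5. **Output.** Return the cheapest solution found, including $C_0$.

**Theorem 3.1.** *For all $\alpha\in[0,1)$ and $\epsilon\in(0,1)$, Algorithm 2 returns a $(1+2\alpha e^{-\alpha}+3\epsilon)$-approximation with probability at least $1/2$. Its running time is $(k/\epsilon)^{O(k)}$ times a polynomial in the input size.*

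Repetition raises the success probability in the usual way.

### 3.2 Proof of Theorem 3.1

If $Z\le\mathtt{Cost}^*$, then $C_0$ suffices. We therefore assume $\mathtt{Cost}^*<Z\le4\,\mathtt{Cost}^*$. We first show that one of the guesses is accurate, and then bound its rounding cost.

**Lemma 3.2.** *With probability at least $1/2$, some guess satisfies $d(q_i,c_i^*)\le R_i$ for all $i$ and $\sum_i|X_i^*|R_i\le(1+4\epsilon)\mathtt{Cost}^*$.*

*Proof.* Let $r_i=\mathtt{Cost}(X_i^*,c_i^*)/|X_i^*|$ and $D_i=d(c_i^*,C_0)$. We look for $q_i\in Q$ with
$$d(q_i,c_i^*)\le(1+2\epsilon)r_i+\frac{\epsilon\,\mathtt{Cost}^*}{k|X_i^*|}.\tag{9}$$
Suppose that no point of $C_0$ qualifies. Then $D_i>(1+2\epsilon)r_i$ and $|X_i^*|D_i>\epsilon\,\mathtt{Cost}^*/k$. By Markov's inequality, at least $\epsilon|X_i^*|/2$ points of $X_i^*$ lie within $(1+\epsilon)r_i$ of $c_i^*$. Each of them satisfies (9) and is at distance at least $\epsilon D_i/3$ from $C_0$. One sample hits these points with probability at least $\epsilon^3/(24k)$. By a union bound, all the $q_i$ exist with probability at least $1/2$.

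Choose $s$ with $|X_i^*|\le2^s<2|X_i^*|$. The right side of (9) is at most $8Z/2^s$, so it lies within the grid for this $s$. Rounding $d(q_i,c_i^*)$ up to that grid adds at most $\epsilon\,\mathtt{Cost}^*/(k|X_i^*|)$. Multiplying by $|X_i^*|$ and summing over $i$ finishes the proof. ∎

**Proof of Theorem 3.1.** Fix the guess from Lemma 3.2. The reference clustering is feasible for it. The modified program thus has value at most $(1+\lambda(1+4\epsilon))\mathtt{Cost}^*\le(1+\lambda+3\epsilon)\mathtt{Cost}^*$.

Apply Lemma 2.3 to every point with $w=\ell(1)$, $t=0$, $K=1$ and $\nu\equiv1$. Since $w\ge1/e\ge ye^{-y}$,
$$h\le(1-y)ye^{-y}\le(1-y)(1-e^{-y}),$$
so (3) holds. The tangent inequality $g(y)\le(1-y)\ell(0)+y\ell(1)$ gives $h\le(1-y)\ell(0)$.

Any two centers allowed for label $i$ are within $2R_i$ of each other. Hence the detour terms charged to label $i$ total at most
$$2R_i\,\mathbb E\Big[\ell(0)\,|S_i\cap\tilde X_i|+\ell(1)\,|S_i\setminus\tilde X_i|\Big]\le2R_i\,\ell(\alpha)\,\mathbb E|S_i|=\lambda R_i\,\mathbb E|S_i|,$$
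where we used $|S_i\setminus\tilde X_i|\le\alpha|S_i|$. The expected cost is therefore at most the value of the modified program.

There are $(\mathrm{poly}(k/\epsilon)\log n)^k$ guesses, and $(\log n)^k\le k^{O(k)}n$. This gives the running time. ∎

## 4 A Matching Lower Bound

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $\epsilon>0$. It is NP-hard to compute a $(1+2\alpha e^{-\alpha}-\epsilon)$-approximation, even when the reference clustering is optimal and all its clusters have equal size. Under Gap-ETH, no algorithm achieves this ratio in time $f(k)$ times a polynomial.*

*Proof.* Decreasing $\alpha$ only strengthens the promise, so by continuity we may assume that $\alpha$ is rational. Take an instance from Proposition 1.2, with constants $t$ and $\eta$ to be chosen.

We may assume $\Sigma=\{1,\dots,R\}$ for a constant $R$. Indeed, let $R\ge t^2/\eta$ be a power of two. Replace each hyperedge by one copy for each function in a polynomial-size pairwise independent family $\Sigma\to\{1,\dots,R\}$, and compose its projections with that function. This preserves regularity and the Yes case. In the No case it raises $\eta$ to at most $2\eta$.

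**Construction.** Let $\Omega$ be a set of suitable constant size. For each hyperedge $e$ and each $o\in e$, partition $\Omega$ into parts $\Omega^{e,o}_u$, $u\in e$. The part of $o$ has relative size $1-\alpha$, and every other part has relative size $\alpha/(t-1)$.

The points are the triples $(e,o,z)$ with $o\in e$ and $z\in\Omega^R$. The predicted label of $(e,o,z)$ is $o$. The candidate centers are the pairs $(u,a)$ with $a\in\Sigma_u$. Call $(u,a)$ and $(e,o,z)$ *adjacent* if
$$u\in e\quad\text{and}\quad z_{\pi_{e,u}(a)}\in\Omega^{e,o}_u.$$
A point and a center are at distance $1$ if they are adjacent, and at distance $3$ otherwise. Two distinct points, or two distinct centers, are at distance $2$. This is a metric of polynomial size, and we ask for $k$ centers.

**Yes case.** Open the centers $(u,a_u)$ of a satisfying assignment. All vertices of $e$ read the same coordinate of $z$, so each point is adjacent to exactly one open center. The cost is $n$, which is optimal.

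Let $D$ be the degree of the hypergraph. The predicted cluster and the true cluster of $u$ both have $D|\Omega|^R$ points, and they share a $1-\alpha$ fraction of them. So the labels have error rate $\alpha$.

**No case.** Take any set of at most $k$ centers, and let $m_u$ count those belonging to vertex $u$. Call $e$ *bad* if two chosen centers, belonging to different vertices of $e$, have equal projections on $e$.

Fix a constant $M$. By regularity and Markov's inequality, at most a $t/M$ fraction of the hyperedges contain a vertex with $m_u>M$. Now assign to each vertex a uniformly random one of its chosen symbols, or any symbol if it has none. Every remaining bad hyperedge gets two equal projections with probability at least $1/M^2$. Thus at most a $t/M+2\eta M^2$ fraction of the hyperedges are bad.

If $e$ is not bad, its vertices read disjoint sets of coordinates. The fraction of points $(e,o,\cdot)$ adjacent to no chosen center is then at least
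$$\alpha^{m_o}\prod_{u\in e\setminus\{o\}}\Big(1-\frac\alpha{t-1}\Big)^{m_u}.$$
Over all pairs $(e,o)$, the mean of $m_o$ is at most $1$, and the mean of the sum of the other exponents is at most $t-1$. By Jensen's inequality, the displayed expression has mean at least $\alpha(1-\frac\alpha{t-1})^{t-1}$. It never exceeds $1$, so discarding the bad hyperedges shows that the cost is at least
$$n\Big(1+2\alpha\big(1-\tfrac\alpha{t-1}\big)^{t-1}-\frac{2t}M-4\eta M^2\Big).$$
Choose $t$ large, then $M$ large, and then $\eta$ small. The cost then exceeds $(1+2\alpha e^{-\alpha}-\epsilon)n$.

An algorithm with the stated ratio, stopped at its time bound, would return a solution of cost at most $(1+2\alpha e^{-\alpha}-\epsilon)n$ exactly in the Yes case. The reduction preserves $k$, so both claims follow from Proposition 1.2. ∎

## 5 Conclusion and Future Work

Under the stated complexity assumptions, the best ratio for learning-augmented metric $k$-median is $1+2\alpha e^{-\alpha}$. We proved this for polynomial time when $\alpha\le1/100$, and for fixed-parameter time when $\alpha<1$. In the latter regime, even labels that are mostly wrong allow a ratio strictly below $1+2/e$.

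We have not proved that polynomial time suffices for $\alpha>1/100$. We did not optimize this constant, but we expect that large error rates will require dependent rounding. Our lower bound also uses a general metric with a specified candidate set. What are the thresholds in Euclidean space, or when every input point may serve as a center? What is the corresponding curve for $k$-means?
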